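# Ranking the most vulnerable lines under equal load redistribution: the price of a single list is $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a flow network of $N$ lines in which the load of a failed line is shared equally by the surviving lines. Attacks on such a system are usually designed by ranking the lines and targeting the top of the list, although optimal attacks of different sizes need not be nested. We ask how well one ranking can serve all attack sizes. We show that every system has a ranking, computable in polynomial time, whose first $\lceil ek\rceil+3$ lines cause at least as many failures as the best $k$-line attack, simultaneously for all $k$. The factor $e=2.718\ldots$ is a sharp threshold: with any smaller factor, no fixed fraction of the optimal damage can be guaranteed over all systems, and randomization does not help. In contrast, ranking by any fixed function of load and free space, with ties broken by index, can require $\Omega(N)$ lines to match an attack on three.

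## I. Introduction

An operator who wants to protect a power system from cascading failures will ask which lines are the most vulnerable, and will expect an ordered list in reply. A list is useful because the number of lines that an adversary can disable is rarely known in advance. It is not clear, however, that a meaningful list exists. A line that is essential to a small attack may be wasted in a large one, whose cascade would have overloaded it anyway.

We study this issue in the equal load redistribution model, which descends from the fiber bundle model of Daniels [1]. Its robustness against random attacks was analyzed in [2], [3]. Gulcu, Chatziafratis, Zhang and Yağan [4] introduced the problem of choosing $k$ lines so as to cause the most failures. The targeted attacks that they propose for this problem are rankings: lines are sorted by load $L$, free space $S$, capacity $L+S$, or the product $LS^\beta$, and the first $k$ are attacked. They show that one ranking is optimal for all $k$ in certain special cases, and compare rankings by simulation otherwise.

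This suggests a question that, to our knowledge, has not been considered. *In an arbitrary system, how far down the best possible list must one go to match the optimal $k$-line attack, if the same list is used for every $k$?*

We answer it for arbitrary nonnegative loads and positive free spaces.

- Every system has a ranking whose first $\lceil ek\rceil+3$ lines match the optimal $k$-line attack for all $k$ (Theorem 1). The construction is deterministic and takes polynomial time.
- For every $\rho<e$ and $\varepsilon>0$, there are systems in which each ranking needs more than $\rho k$ lines, for some $k$, to inflict even an $\varepsilon$-fraction of the optimal damage (Theorem 2). This also holds in expectation for random rankings. The relevant $k$ is linear in $N$, so an additive term $o(N)$ does not help.
- No fixed score of load and free space achieves a constant factor when ties are broken by index. Neither does $LS^\beta$, even with $\beta$ tuned to the system (Proposition 1).

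The best guarantee that follows from earlier work is $4k$, by doubling, and the factor $4$ is optimal for deterministic nested solutions of general monotone problems [5]. Theorem 1 shows that under equal redistribution a single deterministic list attains the factor that in general requires randomization.

Section II describes the model and Section III reviews relevant work. Section IV states the problem and collects preliminary observations. Sections V and VI prove the upper and lower bounds. We write $|A|$ for the cardinality of a set of lines, $A^c$ for its complement, and $L(A)$ for its total initial load.

## II. System Model

There are $N$ lines. Line $i$ has initial load $L_i\ge0$, free space $S_i>0$ and capacity $L_i+S_i$. An attack removes a set $A$ of lines. The load of every failed line is divided equally among the alive lines, so when the failed set is $F$, each alive line carries the extra load
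$$\frac{L(F)}{N-|F|}.$$
Line $i$ fails when this quantity strictly exceeds $S_i$. We assume that the total load is positive, since otherwise there are no cascades and every ranking is optimal.

Let $n_\infty(A)$ be the number of lines alive when the cascade stops. The *damage* of $A$, and the optimal damage with budget $k$, are
$$\phi(A)=N-n_\infty(A),\qquad \phi^\star(k)=\max_{|A|\le k}\phi(A).$$
The extra load is nondecreasing in $F$, so $\phi$ is nondecreasing in $A$.

A *ranking* is an ordering of all the lines. We write $P_t$ for the set of its first $t$ lines, with $P_t=P_N$ for $t>N$.

## III. Relevant Work: Targeted Attacks and Nested Solutions

Sorting is shown in [4] to give optimal attacks when all loads are equal, when all free spaces are equal, and when free space is proportional to load. The same paper gives examples on which the max-load, max-capacity and max-free-space rules perform badly. Ozel, Sinopoli and Yağan [6] study how to allocate free space against the max-load rule. These works give no guarantee for a ranking on general systems. In a different cascade model, Li et al. [7] observe numerically that the worst contingencies of different sizes are not nested.

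Nested solutions for all budgets are the subject of incremental optimization [8], [9]. The closest work to ours is that of Chrobak, Kenyon, Noga and Young [5] on medians. Their reduction to online bidding uses only monotonicity, so it applies to $\phi$. Listing optimal attacks of sizes $1,2,4,\ldots$ in succession gives $\phi(P_{4k})\ge\phi^\star(k)$. Randomly shifted powers of $e$ give a prefix of expected length at most $ek$ for each fixed $k$. They prove that both constants are optimal for medians, so in general no single list achieves the factor $e$.

For monotone submodular objectives, one ordering attains a constant fraction of the optimum without exceeding the budget; see [10] for recent bounds. Theorem 2 rules out such a guarantee for $\phi$.

We borrow two ideas. The weights in the proof of Theorem 2 are adapted from the dual solution for randomized bidding in [5]. The subroutine in Lemma 2 is a version of the Moore–Hodgson rule for minimizing the number of late jobs [11].

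## IV. The Ranking Problem and Insights

### A. The Main Problem

**INPUT:** $N$ pairs $(L_i,S_i)$.

**OUTPUT:** A ranking such that $\phi(P_{d(k)})\ge\phi^\star(k)$ for every $k$.

We seek the slowest-growing function $d$ for which such a ranking always exists.

### B. Rankings that Fail

**Proposition 1.** *Let $n\ge1$.*

*(i) Suppose lines are ranked by decreasing score $f(L_i,S_i)$, with ties broken by index. For every $f$, there is a system with $N=3n+1$ in which $\phi(P_n)<\phi^\star(3)$.*

*(ii) There is a system with $N=8n^2+n$ in which the max-$LS^\beta$ ranking has $\phi(P_n)<\phi^\star(1)$ for every $\beta\in[0,\infty]$.*

**Proof.** (i) Call a line *loaded* if $(L,S)=(1,1/N)$ and *idle* if $(L,S)=(0,1/2)$. Attacking one loaded line fails all loaded lines.

If idle lines score at least as high as loaded lines, take $2n$ idle lines, indexed first, and $n+1$ loaded lines. One loaded line destroys this system, since $(n+1)/(2n)>1/2$. The prefix $P_n$ carries no load and causes no cascade.

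Otherwise take $n$ loaded and $2n+1$ idle lines. One loaded and two idle lines destroy the system, since $n/(2n-1)>1/2$. The prefix $P_n$ consists of the loaded lines and does not, since $n/(2n+1)<1/2$.

(ii) Put $y=(2n+1)/(8n^2)$ and $\beta_0=\ln2/\ln(Ny)>0$. Choose $Y>y$ with $(Y/y)^{\beta_0}>2n$. Take $n$ *weak* lines $(2,1/N)$, $n$ *strong* lines $(1/(2n),Y)$ and one *key* line $(1,y)$. All other lines are $(0,y)$.

Attacking the key line fails the weak lines. The extra load then reaches $(2n+1)/(8n^2-1)>y$, so at most $n$ lines survive.

The key line is outscored by the weak lines if $\beta<\beta_0$, and by the strong lines if $\beta\ge\beta_0$. It is never outscored by a line $(0,y)$. Hence $P_n$ contains only weak and strong lines. Even when all of these have failed, the extra load is $(2n+\frac12)/(8n^2-n)<y$. So at least $8n^2-n>n$ lines survive. ∎

### C. Observations towards a Good Ranking

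Let $y_1<\dots<y_M$ be the distinct free spaces. Put $U_m=\{i:S_i\ge y_m\}$ and $U_{M+1}=\emptyset$. For $m\le M$, define
$$w_m(A)=\sum_{i\in A\cap U_m}(L_i+y_m),\qquad \Delta_m=y_m|U_m|-L(U_m^c).$$
We say that $A$ *breaks level $m$* if $w_m(A)>\Delta_m$, or equivalently if
$$L(A\cup U_m^c)>y_m\,|U_m\setminus A|.\tag{1}$$
In particular, $U_m$ breaks level $m$. We say that $A$ *reaches* $m$ if it breaks every level $h<m$.

**Lemma 1.** *Let $m\le M+1$ be the largest index that $A$ reaches. Then the lines that survive the attack $A$ are exactly those of $U_m\setminus A$.*

**Proof.** Suppose that $A\cup U_h^c$ has failed and that $A$ breaks level $h$. By (1), all remaining lines with free space $y_h$ fail. By induction, $A\cup U_m^c$ fails. If $m\le M$, then (1) is false at $m$. The extra load is then at most $y_m$ as long as the failed set lies within $A\cup U_m^c$, so no other line fails. ∎

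An attack thus has two goals: to reach a high level $m$, and to contain many lines of $U_m$. For $0\le c\le|U_m|$, let
$$\kappa(m,c)=\min\{|A|:\ A\text{ reaches }m,\ |A\cap U_m|\ge c\},\qquad \kappa(m)=\kappa(m,0).$$
The sequence $\kappa(m)$ is nondecreasing.

Fix a strict total order $\succ$ on the lines that is consistent with their loads. The words *heavier* and *lighter* always refer to this order.

**Lemma 2.** *Each $\kappa(m,c)$ can be computed with $O(N\log N)$ arithmetic operations and comparisons.*

**Proof.** Starting from $X=\emptyset$, add the $c$ heaviest lines of $U_m$ one at a time. Then, for $h=m-1,\dots,1$, add the heaviest line of $U_h\setminus X$ as long as $X$ does not break level $h$. A heap gives the stated running time.

We claim that $X$ always lies in some minimum feasible set $A$. Suppose that the next line added is $a\in U_h\setminus A$, where $h=m$ for the first $c$ additions. The requirement being handled is met by $A$ but not by $X$. So there is a line $a'\in(A\cap U_h)\setminus X$, and $a'\prec a$. Replace $a'$ by $a$ in $A$. The requirements handled earlier are met by $X$ alone. The others are preserved because $a,a'\in U_h$ and $L_a\ge L_{a'}$. The final $X$ is feasible, so it is minimum. ∎

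## V. A Ranking that Serves Every Budget

From now on, $d(k)=\lceil ek\rceil+3$.

**Theorem 1.** *Every system has a ranking such that*
$$\phi\big(P_{\lceil ek\rceil+3}\big)\ge\phi^\star(k)\qquad\text{for all }k.$$
*It can be computed deterministically with $O(N^3\log N)$ arithmetic operations and comparisons.*

### A. The Algorithm

Define the quota
$$\lambda(m)=\min_{0\le c\le|U_m|}\big(d(\kappa(m,c))-c\big).$$
It is positive because $\kappa(m,c)\ge c$. It will limit the number of slots spent on lines outside $U_m$.

The list is filled from the bottom up. We maintain a set $X$ of lines waiting to be placed and the index $t$ of the next slot. Initially $X=\emptyset$ and $t=d(\kappa(M+1))$. A *release* moves the lightest line of $X$ into slot $t$, or leaves that slot empty if $X=\emptyset$, and then decreases $t$ by one.

For $m=M,M-1,\dots,1$, stage $m$ consists of three steps.

1. While $X$ does not break level $m$, add to $X$ the heaviest line of $U_m\setminus X$. Such an addition is a *repair*.
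2. Release until $t=d(\kappa(m))$.
3. While $t-|X|>\lambda(m)$ and $X\ne U_m$, add to $X$ the heaviest line of $U_m\setminus X$. Such an addition is a *top-up*.

A released line may be added again. After stage 1, release until $t=0$. Read the slots in increasing order, skipping empty slots and repetitions. Finally, append the unlisted lines in order of decreasing free space.

Throughout stage $m$ we have $X\subseteq U_m$, and during its repairs $t=d(\kappa(m+1))$.

### B. An Invariant

The main difficulty is to show that the slots never run out. Define the *position* of $b\in X$ by
$$\sigma(b)=t-|\{a\in X:a\prec b\}|.$$
A release does not change the positions of the lines that remain. Adding a line lowers the position of each heavier line by one and leaves the others unchanged.

We bound positions from below using attacks that may include fictitious lines. A *$(\mu,\ell)$-certificate* is a pair $(R,x)$, with $R$ a set of lines and $x\ge0$ real, such that
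$$w_h(R)+x(\ell+y_h)>\Delta_h\qquad\text{for all }h<\mu.\tag{2}$$
Thus $R$ reaches $\mu$ with the help of $x$ fictitious lines of load $\ell$ that count at every level. The *cost* of the certificate is $e|R|+x$. If a line of $R$ has load at most $\ell$, we may delete it and increase $x$ by one without violating (2).

A repair in stage $m$ has *scope* $m+1$, and a top-up in stage $m$ has scope $m$. Scopes never increase during the run.

**Lemma 3.** *Suppose that line $a$ has just been added with scope $\mu$, and let $b\in X$ satisfy $b\succeq a$. Then there is a $(\mu,L_b)$-certificate $(R,x)$ with*
$$e|R|+x\le\sigma(b).\tag{3}$$
*If the addition is a top-up, the certificate can be chosen so that*
$$e|R|+(e-1)x\le\sigma(b)-4.\tag{4}$$

### C. Proof of Theorem 1

We first check that $|X|\le t$ at all times. Releases preserve this inequality, and so do top-ups because $\lambda(m)>0$. After a repair in stage $m$, apply Lemma 3 to the heaviest line of $X$, whose position is $t-|X|+1$. Level $m$ was unbroken before the repair, so $\Delta_m\ge0$ and $(\emptyset,0)$ is not a certificate. The position is therefore positive, which gives $|X|\le t$.

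Consequently, each line in $X$ is eventually written in a slot no larger than the current $t$. So
$$X\subseteq P_t\quad\text{at every moment of the run.}\tag{5}$$
In particular, $P_{d(\kappa(h+1))}$ breaks level $h$.

Now let $|A|\le k$. Let $m$ be the largest index that $A$ reaches, and put $c=|A\cap U_m|$ and $P=P_{d(k)}$. Since $\kappa(m)\le\kappa(m,c)\le k$, the set $P$ reaches $m$. By Lemma 1, it suffices to show that $|P\cap U_m|\ge c$. We may assume that $U_m\not\subseteq P$.

By (5), $X\ne U_m$ at the end of stage $m$, so $t-|X|\le\lambda(m)$ at that moment. The quantity $t-|X|$ is never negative, never increases, and drops by one at each addition. Lines outside $U_m$ are added only after stage $m$, so at most $\lambda(m)$ of them are written in slots. No appended line outside $U_m$ belongs to $P$, because such lines come after all of $U_m$. As $P$ omits some line, $|P|=d(k)$. Therefore
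$$|P\cap U_m|\ge d(k)-\lambda(m)\ge d(k)-d(\kappa(m,c))+c\ge c.$$

The algorithm makes $O(N)$ additions and releases. Its running time is dominated by the $O(N^2)$ calls to Lemma 2. ∎

### D. Proof of Lemma 3

We use induction over the additions. Let the current addition occur in stage $m$. Put
$$H=\{i\in U_m:i\succ b\},\qquad G=U_m\setminus H.$$
Since $a$ was the heaviest available line, $H$ was already contained in $X$ before the addition.

**Top-ups.** After the addition $t-|X|\ge\lambda(m)$, so $\sigma(b)\ge\lambda(m)+|H|+1$. Let $c$ attain $\lambda(m)$, and let $A$ attain $\kappa(m,c)$. Then $(R,x)=(A\setminus G,|A\cap G|)$ is an $(m,L_b)$-certificate, and $c\le x+|H|$. Hence
$$\sigma(b)\ge e(|R|+x)+3-c+|H|+1\ge e|R|+(e-1)x+4.$$
This is (4), which implies (3).

**Repairs.** Let $a_1\succ\dots\succ a_J$ be the lines of $X\setminus H$ just before the addition, and put $q=t-J$. Before the addition $\sigma(a_i)=q+i$, and after it $\sigma(b)=q$. Assume, for a contradiction, that
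$$\text{every }(m+1,L_b)\text{-certificate costs more than }q.\tag{6}$$
Set
$$u_i=\frac{L_{a_i}+y_m}{L_b+y_m}\in(0,1],\qquad D=\sum_{i=1}^Ju_i,\qquad\theta=(e-1)D.$$
The $u_i$ are nonincreasing. Since level $m$ was unbroken,
$$\Delta_m\ge w_m(H)+D\,(L_b+y_m).\tag{7}$$
We will deduce from (6) that $\sum_iu_i>D$. The constant $e$ enters through the identity
$$\int_0^\theta\frac{D}{D+\xi}\,d\xi=D.\tag{8}$$

*Step 1: There are many lines $a_i$.* Let $A$ attain $\kappa(m+1)$, and put $x=|A\cap G|$. By (7), $x>D$. The pair $(A\setminus G,x)$ is an $(m+1,L_b)$-certificate, so (6) gives
$$e|A|-(e-1)x>q\ge e|A|+3-J.$$
Thus $J>\theta+3$. In particular, $D>0$ and $J\ge I:=\lfloor\theta\rfloor+4$.

*Step 2: Earlier certificates bound the $u_i$ from below.* Let $E_i$ be the last addition, before the current one, of a line $\preceq a_i$. The lines $a_i,\dots,a_J$ have all been in $X$ since $E_i$. The position of $a_i$ did not change between $E_i$ and the current addition.

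The induction hypothesis at $E_i$ gives a certificate $(R_i,x_i)$ for the load $L_{a_i}$, of cost at most $q+i$. Its scope is that of $E_i$, which is at least $m+1$. If $E_i$ is a top-up, we take a certificate satisfying (4). Put
$$r_i=|R_i\cap G|,\qquad v_i=x_iu_i.$$
Comparing (2) at level $m$ with (7) gives
$$r_i+v_i>D.\tag{9}$$

The ratio $(L_{a_i}+y)/(L_b+y)$ is nondecreasing in $y$. Hence $L_{a_i}+y_h\le u_i(L_b+y_h)$ for all $h\le m$, and $(R_i\setminus G,\,r_i+v_i)$ is an $(m+1,L_b)$-certificate. By (6),
$$e|R_i|-(e-1)r_i+v_i>q.$$
Subtracting this from $e|R_i|+x_i\le q+i$ yields
$$(e-1)r_i+\Big(\frac1{u_i}-1\Big)v_i<i.\tag{10}$$
If $E_i$ is a top-up, subtracting it from (4) instead yields
$$(e-1)r_i+\Big(\frac{e-1}{u_i}-1\Big)v_i<i-4.\tag{11}$$

If $i\le\theta$, then $e-1\ge i/D$, so (9) and (10) force $1/u_i-1<i/D$. That is,
$$u_i>\frac{D}{D+i}\qquad(1\le i\le\theta).\tag{12}$$
In view of (8), this is almost enough. The remaining steps recover the difference between the sum and the integral.

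*Step 3: The additions $E_1,\dots,E_{I-1}$ are all repairs.* Suppose that $E_j$ is a top-up with $j\le I-1$, and put $s=j-4<\theta$. By (11), $s>0$. Since $e-1>s/D$, inequalities (9) and (11) give $u_j>(e-1)D/(D+s)$.

For $0\le z\le e-1$ we have $\ln(1+z)\le z/\sqrt{1+z}\le(e-1)z/(1+z)$. Using this with $z=s/D$, and $4(e-1)>5$, we get
$$\sum_{i\le j}u_i\ge(s+4)u_j>D\ln\Big(1+\frac sD\Big)+\frac{5D}{D+s}\ge\int_0^{j+1}\frac{D}{D+\xi}\,d\xi.$$
Adding (12) for $j<i\le\theta$ and using (8) gives $\sum_iu_i>D$, which is impossible.

*Step 4: For $1\le i\le I$, we have $r_i+x_i\ge i$.* Here we use the fact that each repair was necessary. Let $a_0=b$, and let $E_0$ be the current addition. Fix $i$, and for $0\le s<i$ put
$$\Gamma_s=\{g\in R_i\cap G:g\preceq a_s\}.$$
Note that $|\Gamma_0|=r_i$.

By Step 3, $E_s$ is a repair in some stage $h\ge m$. Let $H_s$ be the set of lines of $U_h$ heavier than $a_s$. We claim that, just before $E_s$,
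$$\Delta_h\ge w_h(X)\ge w_h(H_s)+\sum_{p=s+1}^J(L_{a_p}+y_h).$$
For $s=0$ this is (7). For $s\ge1$, the set $X$ just after $E_s$ contains $H_s$ and $a_s,\dots,a_J$, and the line added is no heavier than $a_s$. This proves the claim.

The addition $E_i$ is no later than $E_s$, so its scope exceeds $h$. Thus $(R_i,x_i)$ satisfies (2) at level $h$. Since $R_i\cap U_h\subseteq H_s\cup\Gamma_s$, we obtain
$$\sum_{g\in\Gamma_s}(L_g+y_h)+x_i(L_{a_i}+y_h)>\sum_{p=s+1}^i(L_{a_p}+y_h).\tag{13}$$

Suppose that $r_i+x_i<i$, and take the largest $s<i$ with $|\Gamma_s|+x_i<i-s$. For $1\le p\le|\Gamma_s|$ we have $s+p<i$, so maximality gives $|\Gamma_s|-|\Gamma_{s+p}|<p$. Hence the $p$-th heaviest line of $\Gamma_s$ is no heavier than $a_{s+p}$.

The sum on the left of (13) is therefore at most the first $|\Gamma_s|$ terms on the right. More than $x_i$ terms remain on the right, and each is at least $L_{a_i}+y_h$. This contradicts (13).

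*Step 5: Conclusion.* For $i\le I$, Step 4 and (10) give $v_i>(e-2)r_i$. If $r_i=0$, then $v_i>D$ by (9). If $r_i\ge1$, then $v_i>e-2$, and (9) also gives $v_i>(e-2)(D-v_i)$. With $\gamma=(e-2)/(e-1)$, we conclude that
$$v_i>V:=\min\{D,\ \max\{e-2,\ \gamma D\}\}.$$
By (9) and (10), $i>\theta+v_i(1/u_i-e)$. So $1/u_i<e+(i-\theta)/V$ for $\theta<i\le I$. Together with (12), this shows that $u_i>\psi(i)$ for all $i\le I$, where
$$\psi(\xi)=\begin{cases}D/(D+\xi),&0\le\xi\le\theta,\\[2pt] V/(eV+\xi-\theta),&\xi\ge\theta.\end{cases}$$
The function $\psi$ is decreasing, and $\psi(\xi)\le D/(D+\xi)$ because $V\le D$. Since $I+1>\theta+4$, identity (8) gives
$$\sum_{i\le I}u_i>\int_1^{\theta+4}\psi(\xi)\,d\xi\ge D+V\ln\Big(1+\frac4{eV}\Big)-D\ln\Big(1+\frac1D\Big).$$
It remains to verify that
$$V\ln\Big(1+\frac4{eV}\Big)\ge D\ln\Big(1+\frac1D\Big).\tag{14}$$

- If $D\le e-2$, then $V=D$, and (14) holds because $4>e$.
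- If $e-2\le D\le e-1$, then $V=e-2$ and the left side exceeds $0.80$. The right side increases with $D$ and is below $0.79$ at $D=e-1$.
- If $D\ge e-1$, then $V=\gamma D$. With $z=1/D$, inequality (14) reads $1+4z/(e\gamma)\ge(1+z)^{1/\gamma}$. This holds at $z=0$, and at $z=1/(e-1)$ by the previous case. The right side is convex, so it holds in between.

Thus $\sum_iu_i>D$, contrary to the definition of $D$. Assumption (6) is false, and (3) follows. ∎

## VI. The Factor $e$ Cannot Be Improved

For a ranking and $0<\varepsilon\le1$, let $\tau_\varepsilon(k)$ be the least $t$ with $\phi(P_t)\ge\varepsilon\,\phi^\star(k)$.

**Theorem 2.** *For every $0<\rho<e$ and $0<\varepsilon\le1$, there are $\delta>0$ and arbitrarily large systems with the following property. For every ranking, deterministic or random, some budget $k\ge\delta N$ satisfies $\mathbb E[\tau_\varepsilon(k)]>\rho k$.*

**Proof.** Write $\mathcal H_n=\sum_{j=1}^n1/j$. Since $\rho<e$, we can fix an integer $n\ge\max\{2,1/\varepsilon\}$ with
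$$\Big(1-\frac1n\Big)\mathcal H_n>\rho\Big(2+\frac{\mathcal H_n}e\Big).\tag{15}$$

Let $Q$ be any positive integer, and put $B=3n^2Q$. The system has $n$ groups. Group $j$ consists of $(2n)^jB$ lines with the common free space
$$y_j=\frac{jQ}{\sum_{i=j}^n(2n)^iB}.$$
Of these lines, $jQ$ carry load $1/j$ and the others carry no load. The $y_j$ are increasing, and
$$\Delta_j=jQ-(j-1)Q=Q,\qquad y_jB\le\frac{nQ}{(2n)^n}\le\frac Qn.$$
The ratio $\delta=Q/N$ does not depend on $Q$.

The loaded lines of group $j$ break levels $1,\dots,j$, so $\phi^\star(jQ)\ge(2n)^jB$. By Lemma 1, an attack on fewer than $B$ lines that does not break level $j$ has damage less than
$$\sum_{i=0}^{j-1}(2n)^iB\le\frac{(2n)^jB}{n}\le\varepsilon\,\phi^\star(jQ).\tag{16}$$

Fix a deterministic ranking. Put $\tau_j=\tau_\varepsilon(jQ)$ and $\tau_0=0$, so that $\tau_0\le\dots\le\tau_n$. Define $f(j)=1/j^2+1/(ej)$ for $1\le j\le n$, and $f(n+1)=0$. We claim that
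$$\sum_{j=1}^n\big(f(j)-f(j+1)\big)\tau_j\ge\Big(1-\frac1n\Big)Q\,\mathcal H_n.\tag{17}$$

All coefficients on the left are positive. If $\tau_n\ge B$, the last term alone is at least $B/(en)\ge nQ$, which proves (17). Otherwise, (16) shows that each $P_{\tau_j}$ breaks level $j$, so
$$L(P_{\tau_j}\cap U_j)>Q-y_jB\ge\Big(1-\frac1n\Big)Q.$$
Divide by $j$ and sum over $j$. Consider a line whose rank lies in $(\tau_{a-1},\tau_a]$. It contributes to the left side only if it is a loaded line of some group $i\ge a$, and then its contribution is
$$\frac1i\sum_{j=a}^i\frac1j\le\frac1i\Big(\frac1a+\ln\frac ia\Big)\le f(a).$$
Here we used $\ln z\le z/e$. The left side is therefore at most $\sum_a(\tau_a-\tau_{a-1})f(a)$, and summation by parts gives (17).

Now suppose that a random ranking has $\mathbb E[\tau_j]\le\rho jQ$ for all $j\le n$. Taking expectations in (17) gives
$$\Big(1-\frac1n\Big)\mathcal H_n\le\rho\sum_{j=1}^nj\big(f(j)-f(j+1)\big)=\rho\sum_{j=1}^nf(j)\le\rho\Big(2+\frac{\mathcal H_n}e\Big).$$
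This contradicts (15). So the conclusion holds for some $k=jQ\ge\delta N$. ∎

## VII. Conclusion

Under equal load redistribution, a list of the most vulnerable lines can be drawn up without knowing the adversary's budget, and the worst-case price is a factor $e$ in the number of lines. One sequence of nested stress tests then covers all budgets: if the system retains a given number of lines after losing the first $\lceil ek\rceil+3$ on the list, it retains at least that many after any $k$-line attack.

Several questions remain. We do not know whether the additive constant in Theorem 1 can be removed, or how hard it is to find the ranking with the smallest factor for a given system. It would also be interesting to determine which other redistribution rules, such as those combining local and global sharing, admit a deterministic factor below $4$.
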